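# Finiteness of modalities is undecidable for extensions of CS4, IS4, and GS4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every extension of classical $\mathsf{S4}$ has at most 14 modalities. Pacheco recently showed that the non-classical variations $\mathsf{CS4}$, $\mathsf{IS4}$, and $\mathsf{GS4}$ have infinitely many $\{\neg,\Box,\Diamond\}$-modalities, and that adding one axiom to $\mathsf{GS4}$ makes the number finite. We ask which axioms have this effect. First, we show that over each of the three logics this problem is $\Sigma^0_1$-complete, and that the number of modalities, when finite, has no computable bound. Second, we show that each of them has continuum many extensions which are maximal with infinitely many modalities. These results persist when the propositional base is strengthened to three-valued Gödel logic. Finally, we prove the corresponding results for $\{\neg,\Diamond\}$-modalities over $\mathsf{CS4}$.

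## 1 Introduction

By a theorem of Parry [15], the strings of negations, boxes, and diamonds fall into 14 equivalence classes over $\mathsf{S4}$. In particular, every extension of $\mathsf{S4}$ has finitely many modalities. Pacheco [14] examined what remains of this for the logics
$$\mathsf{CS4}\subseteq\mathsf{IS4}\subseteq\mathsf{GS4}\subseteq\mathsf{GS4^c}$$
and the sets $X\subseteq\{\neg,\Box,\Diamond\}$. He found that such a logic $\Lambda_0$ has infinitely many $X$-modalities in exactly the following cases:
$$X=\{\neg,\Box,\Diamond\}\text{ and }\Lambda_0\neq\mathsf{GS4^c},\qquad\text{or}\qquad X=\{\neg,\Diamond\}\text{ and }\Lambda_0=\mathsf{CS4}.\tag{$*$}$$

In these cases, some extensions of $\Lambda_0$ have finitely many $X$-modalities and others do not. Can we tell which are which? One might hope for a criterion saying that an extension has infinitely many modalities iff it is valid on one of a few frames, such as those in [14].

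We show that there is no such criterion. In each case of $(*)$, we prove that:

- it is undecidable, and in fact $\Sigma^0_1$-complete, whether $\Lambda_0+\varphi$ has finitely many $X$-modalities;
- no computable function of $\varphi$ bounds the number of $X$-modalities of $\Lambda_0+\varphi$ whenever this number is finite; and
- there are $2^{\aleph_0}$ maximal extensions of $\Lambda_0$ with infinitely many $X$-modalities.

In all other cases, every extension has finitely many $X$-modalities by [14]. So the decision problem is settled for all four logics and all $X$. For $X=\{\neg,\Box,\Diamond\}$, our results hold already over the three-valued version of $\mathsf{GS4}$, while two truth values give back $\mathsf{S4}$. As a by-product, local tabularity is undecidable over this three-valued logic.

The proofs start from the modalities $(\Diamond\neg\neg\Box)^j$, which Pacheco separates by letting them climb a ladder one rung at a time. We place a diagonal of a coloured grid on each rung. We then give finitely many axioms under which the climb continues only as long as the grid can be coloured according to prescribed rules.

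**Background.** Modalities in classical logics are studied in general by Bellissima and Mirolli [3]. Došen [9] and Font [10] treat intuitionistic logics with one primitive modal operator. The ways in which Kuratowski's finite monoid can collapse are classified by Gardner and Jackson [11] for topological spaces, and by Bowron [6] for closure and interior operators on posets. We know of no earlier work on deciding whether an extension of $\mathsf{CS4}$ has finitely many modalities.

The model for a finiteness criterion is the theorem of Segerberg [17] and Maksimova [12]: an extension of $\mathsf{S4}$ fails to be locally tabular iff it is contained in $\mathsf{Grz.3}$. Shapirovsky and Sliusarev [18] give related criteria for some extensions of $\mathsf{S4}\times\mathsf{S4}$. In contrast, Mardaev [13] found continuum many maximal non-locally tabular superintuitionistic logics. This cannot account for our results over $\mathsf{GS4}$, whose propositional base is locally tabular.

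Many properties of classical modal logics are undecidable, by work of Thomason, Chagrov, and others; see [7, Chapter 17] and, for recent results, [8]. Besides Pacheco's ladder, we borrow two standard ideas: coding tilings by commuting diamonds [5, Section 6.5], and Segerberg's proof that finite depth implies local tabularity [17].

## 2 Preliminaries

**Syntax.** Formulas are built from variables and $\bot$ using $\land,\lor,\to,\Box,\Diamond$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. A *logic* is a set of formulas which is closed under modus ponens, necessitation, and substitution, and which contains the intuitionistic tautologies and:

- $\mathrm K$: $\Box(p\to q)\to(\Box p\to\Box q)$ and $\Box(p\to q)\to(\Diamond p\to\Diamond q)$;
- $\mathrm T$: $\Box p\to p$ and $p\to\Diamond p$;
- $4$: $\Box p\to\Box\Box p$ and $\Diamond\Diamond p\to\Diamond p$.

The least logic is $\mathsf{CS4}$, and $\Lambda+\Phi$ is the least logic containing $\Lambda$ and $\Phi$. We set
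$$\begin{aligned}
\mathsf{IS4}&:=\mathsf{CS4}+\{\neg\Diamond\bot,\ (\Diamond p\to\Box q)\to\Box(p\to q),\ \Diamond(p\lor q)\to\Diamond p\lor\Diamond q\},\\
\mathsf{GS4}&:=\mathsf{IS4}+\{(p\to q)\lor(q\to p)\},\\
\mathsf{GS4^c}&:=\mathsf{GS4}+\{\Box(p\lor q)\to\Box p\lor\Diamond q\},\\
\mathsf{GS4}_3&:=\mathsf{GS4}+\{p\lor(p\to(q\lor\neg q))\}.
\end{aligned}$$
The last logic is $\mathsf{GS4}$ over three-valued Gödel logic. Every logic admits replacement of provable equivalents. A logic is *locally tabular* if, for each finite set of variables, it has finitely many formulas in those variables up to provable equivalence.

**Birelational semantics.** We need only soundness, so we can do without fallible worlds. A *frame* is a set $W$ with preorders $\preceq$ and $\sqsubseteq$ which are *backward confluent*: if $w\sqsubseteq v\preceq v'$, then $w\preceq w'\sqsubseteq v'$ for some $w'$. We say that $w$ *accesses* $u$ if $w\sqsubseteq u$, and that $w$ *reaches* $u$ if $w\preceq v\sqsubseteq u$ for some $v$.

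A valuation assigns $\preceq$-upsets to the variables. The propositional connectives are interpreted intuitionistically along $\preceq$, and:

- $w\models\Box\varphi$ iff $\varphi$ holds at every world that $w$ reaches;
- $w\models\Diamond\varphi$ iff every $v\succeq w$ accesses a world where $\varphi$ holds.

The truth set $\|\varphi\|$ is always a $\preceq$-upset. The formulas valid on a frame form a logic [1]. This logic contains $\mathsf{GS4}$ if the frame has the following two properties [2]:

- *forward confluence*: if $w\sqsubseteq v$ and $w\preceq w'$, then $w'\sqsubseteq v'$ for some $v'\succeq v$;
- *local linearity*: any two $\preceq$-successors of a world are $\preceq$-comparable.

**Modalities.** For $X\subseteq\{\neg,\Box,\Diamond\}$, an *$X$-modality* is a finite word over $X$. Two modalities $\sigma,\tau$ are *$\Lambda$-equivalent* if $\Lambda\vdash\sigma p\leftrightarrow\tau p$, and we always count modalities up to this equivalence. For the four logics of [14], this agrees by completeness with the semantic definition used there. A logic is *$X$-critical* if it has infinitely many $X$-modalities and each of its proper extensions has finitely many.

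**Proposition 1.** *Fix $X\subseteq\{\neg,\Box,\Diamond\}$.*

1. *If $\Lambda$ is finitely axiomatizable, then the set of $\varphi$ such that $\Lambda+\varphi$ has finitely many $X$-modalities is $\Sigma^0_1$.*
2. *Every logic with infinitely many $X$-modalities has an $X$-critical extension.*

*Proof.* By substitution and replacement, equivalence of modalities is compatible with concatenation. So a logic has finitely many $X$-modalities iff, for some $\ell$, every $X$-modality of length $\ell$ is equivalent to a shorter one. This is witnessed by finitely many derivations, which gives Item 1. It also shows that the union of a chain of logics with infinitely many $X$-modalities has infinitely many. Item 2 follows by Zorn's lemma. ∎

**Subshifts.** Let $\Sigma$ be a finite nonempty alphabet. For $z=(x,y)\in\omega^2$, write $|z|:=x+y$, and let $\Delta_m:=\{z\in\omega^2\mid |z|\le m\}$. A *pattern of size $m$* is a map $Q:\Delta_m\to\Sigma$, and a *configuration* is a map $\mathbb Z^2\to\Sigma$.

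Let $g$ be a pattern or a configuration. We say that $Q$ *occurs in $g$ at $z$* if $g(z+z')$ is defined and equals $Q(z')$ for all $z'\in\Delta_m$. We say that $g$ *avoids* a set $\mathcal F$ of patterns if no member of $\mathcal F$ occurs in $g$. The *subshift* $Y(\mathcal F)$ is the set of configurations avoiding $\mathcal F$.

**Lemma 2.** *$Y(\mathcal F)\ne\emptyset$ iff there are patterns of every size avoiding $\mathcal F$.*

*Proof.* From left to right, restrict a configuration. Conversely, $\Delta_{4m}$ contains a translate of $[-m,m]^2$. So there are configurations $g_m$ in which no member of $\mathcal F$ occurs inside $[-m,m]^2$. Any limit point of these in the compact space $\Sigma^{\mathbb Z^2}$ belongs to $Y(\mathcal F)$. ∎

**Theorem 3** (Berger [4]; see also [16]). *From a Turing machine one can compute an alphabet $\Sigma$ and a finite set $\mathcal F$ of patterns such that $Y(\mathcal F)=\emptyset$ iff the machine halts on the empty input.*

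Here $\Sigma$ is a set of Wang tiles, and $\mathcal F$ consists of the patterns of size 1 in which the tile at $(0,0)$ fails to match its right or upper neighbour.

## 3 From logics to subshifts

We first give a sufficient condition for local tabularity. Let
$$\beta(q,\psi):=(q\lor\Box(q\to\psi))\land(q\to\Box(q\lor\psi)).$$
Put $\beta_0(\psi):=\psi$ and $\beta_{k+1}(\psi):=\beta(q_{k+1},\beta_k(\psi))$, where $q_1,q_2,\dots$ are distinct variables other than $p$. A logic which proves $\psi\to\psi'$ also proves $\beta_k(\psi)\to\beta_k(\psi')$.

**Lemma 4.** *If $\Lambda\vdash\beta_d(\bot)$ for some $d$, then $\Lambda$ is locally tabular.*

*Proof.* Restrict the language to a finite set of variables. A *prime theory* is a set of formulas which contains the theorems of $\Lambda$, is closed under modus ponens, omits $\bot$, and contains a disjunct of each of its disjunctions. For a prime theory $w$, let $R(w)$ be the set of prime theories containing $\{\varphi\mid\Box\varphi\in w\}$, and let $R^+(w):=R(w)\setminus\{w\}$. The set $R(w)$ contains $w$ and is closed upwards under inclusion. The usual prime extension lemma gives:

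- $\varphi\to\psi\in w$ iff every prime $v\supseteq w$ containing $\varphi$ contains $\psi$;
- $\Box\varphi\in w$ iff every $v\in R(w)$ contains $\varphi$;
- non-equivalent formulas are separated by a prime theory.

So it suffices to show that there are finitely many prime theories.

Suppose $v\in R^+(w)$ and $\psi\notin v$. Choose $\chi$ belonging to exactly one of $w,v$. If $\chi\in v$, then $\chi\lor\Box(\chi\to\psi)\notin w$. If $\chi\in w$, then $\chi\to\Box(\chi\lor\psi)\notin w$. In both cases $\beta(\chi,\psi)\notin w$. Hence there is no sequence $w_0,\dots,w_d$ with $w_{i+1}\in R^+(w_i)$ for all $i<d$, since $w_0$ would omit an instance of $\beta_d(\bot)$. Let the *rank* of $w$ be the largest number of successive $R^+$-steps from $w$. All ranks are below $d$, and the members of $R^+(w)$ have smaller rank than $w$.

Let $\mathrm{tr}_w(\varphi)$ be the pair consisting of the truth value of "$\varphi\in w$" and the set $\{v\in R^+(w)\mid\varphi\in v\}$. The *type* of $w$ consists of the variables in $w$, the set of prime theories properly containing $w$, the set $R^+(w)$, and the set $\{\mathrm{tr}_w(\varphi)\mid\Diamond\varphi\in w\}$.

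Suppose $w$ and $w'$ have the same type. We show by induction on formulas that $w=w'$. All cases except $\Diamond$ follow from primeness and the facts above. Let $\Diamond\varphi\in w$. By the induction hypothesis, $\mathrm{tr}_w(\varphi)=\mathrm{tr}_{w'}(\varphi)$. As the types agree, this pair equals $\mathrm{tr}_{w'}(\varphi')$ for some $\varphi'$ with $\Diamond\varphi'\in w'$. Thus $\varphi$ and $\varphi'$ belong to the same members of $R(w')$. Since $R(w')$ is closed upwards, $\Box(\varphi'\to\varphi)\in w'$. By $\mathrm K$, we get $\Diamond\varphi\in w'$. The converse is symmetric.

If there are finitely many prime theories of rank below $k$, then those of rank $k$ have finitely many types. By induction, each rank contains finitely many prime theories. ∎

Fix $\Sigma=\{1,\dots,s\}$. We add two colours $e:=s+1$ and $o:=s+2$, for "even" and "odd", and put $n:=s+2$.

**Definition 1.** Let
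$$U_j:=\neg\neg\Box(\Diamond\neg\neg\Box)^jp\quad(j\ge0),\qquad\qquad\delta_j:=\Box\Diamond U_{j-1}\quad(j\ge1),$$
so that $U_j=\neg\neg\delta_j$ for $j\geq 1$. For $j>n$ and $1\le t\le n$, let
$$\begin{aligned}
\Diamond_j\psi&:=\Diamond\big(\psi\lor(\delta_j\land\neg U_{j-1})\big),\\
G_j&:=\delta_j\lor(U_j\land\Diamond_jU_{j-n-1}),\\
D_j\psi&:=\delta_j\lor(G_j\land\Diamond_j\psi),\\
\mu_j^t&:=U_j\land\neg U_{j-1}\land\Diamond_jU_{j-t}\land(\Diamond_jU_{j-t-1}\to\delta_j),\\
C_j^t&:=D_j\mu_j^t.
\end{aligned}$$
For $j>n+1$, let
$$\begin{aligned}
E_j^t\psi&:=D_j(\psi\land C_{j-1}^t\land\neg U_{j-2}),\\
H_j\psi&:=(C_j^e\land E_j^o\psi)\lor(C_j^o\land E_j^e\psi),\\
V_j\psi&:=(C_j^e\land E_j^e\psi)\lor(C_j^o\land E_j^o\psi).
\end{aligned}$$

In the frames of Section 4, the worlds satisfying $G_j$ but not $\delta_j$ form a diagonal of a grid. On this diagonal, $C_j^t$ expresses colour $t$, while $H_j$ and $V_j$ express a horizontal and a vertical step. In every logic, each of $C_j^t$, $H_j\psi$, and $V_j\psi$ is implied by $\delta_j$ and implies $G_j$.

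**Definition 2.** The logic $\Gamma_\Sigma$ is $\mathsf{CS4}$ together with the following finitely many axioms.

- **A1.** $U_0\to\delta_1$.
- **A2.** For $j=n+2$ and $O\in\{H,V\}$:
$$O_j(q\land q')\leftrightarrow(O_jq\land O_jq'),\qquad O_jG_{j-1}\leftrightarrow G_j,$$
$$O_j(q\lor q')\leftrightarrow(O_jq\lor O_jq'),\qquad O_j\delta_{j-1}\leftrightarrow\delta_j.$$
- **A3.** $H_{n+3}V_{n+2}q\leftrightarrow V_{n+3}H_{n+2}q$.
- **A4.** $G_{n+1}\to\bigvee_{t\in\Sigma}C_{n+1}^t$.
- **A5.** $\big(\Box(G_{n+1}\to\delta_{n+1})\land\neg\Box\neg U_0\big)\to U_{n+1}$.
- **A6.** $U_0\to\beta_4(p)$ and $U_1\to\beta_4(U_0)$.
- **A7.** The result of substituting $\beta_4(\bot)$ for $p$ in $\neg\Box\neg U_0$.

We call the substitution of $\Diamond\neg\neg\Box p$ for $p$ the *shift*. It turns $U_j$ into $U_{j+1}$, and hence raises every lower index in Definition 1 by one. So A1–A5 and the second half of A6 remain provable when all these indices are raised by the same amount. In particular, $\Gamma_\Sigma$ proves
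$$U_j\to\delta_{j+1}\quad\text{and}\quad\delta_{j+1}\to U_{j+1}\qquad\text{for all }j.\tag{1}$$

**Lemma 5.** *If $\Lambda\supseteq\Gamma_\Sigma$ and $\Lambda\vdash G_j\to\delta_j$ for some $j>n$, then $\Lambda$ is locally tabular.*

*Proof.* By necessitation and a shift of A5, $\Lambda\vdash\neg\Box\neg U_{j-n-1}\to U_j$. By (1), it follows that $\Lambda\vdash\neg\Box\neg U_0\to U_j$.

Next, $\Lambda\vdash U_k\to\beta_{4k+4}(p)$ for every $k$. For $k=0$ this is A6. For the induction step, take the shift $U_{k+1}\to\beta_4(U_k)$ of A6, rename $q_1,\dots,q_4$ to $q_{4k+5},\dots,q_{4k+8}$, and use monotonicity.

Thus $\Lambda\vdash\neg\Box\neg U_0\to\beta_{4j+4}(p)$. Rename each $q_i$ to $q_{i+4}$, and then substitute $\beta_4(\bot)$ for $p$. By A7, we get $\Lambda\vdash\beta_{4j+8}(\bot)$, and Lemma 4 applies. ∎

**Definition 3.** For $z=(x,y)\in\omega^2$ and $j>n+|z|$, let
$$O_j^z\psi:=H_j\cdots H_{j-x+1}\,V_{j-x}\cdots V_{j-x-y+1}\,\psi,$$
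with $x$ operators $H$ and $y$ operators $V$. For a pattern $Q$ of size $m$ and $j>n+m$, let
$$\pi_j(Q):=\bigwedge_{z\in\Delta_m}O_j^z\,C_{j-|z|}^{Q(z)},\qquad\quad \mathrm{ex}(Q):=\pi_{n+m+1}(Q)\to\delta_{n+m+1}.$$
A logic $\Lambda$ *excludes* $Q$ if $\Lambda\vdash\mathrm{ex}(Q)$. The subshift $S(\Lambda)$ consists of the configurations in which no pattern excluded by $\Lambda$ occurs. We write $\mathrm{ex}(\mathcal F):=\{\mathrm{ex}(Q)\mid Q\in\mathcal F\}$.

Note that $\Lambda\subseteq\Lambda'$ implies $S(\Lambda')\subseteq S(\Lambda)$.

**Lemma 6.** *Let $\Lambda\supseteq\Gamma_\Sigma$.*

1. *If $\Lambda$ excludes $Q$ and $Q$ occurs in a pattern $P$, then $\Lambda$ excludes $P$.*
2. *If $\Lambda$ excludes every pattern of size $m$, then $\Lambda\vdash G_{n+m+1}\to\delta_{n+m+1}$.*

*Proof.* We compute in the Lindenbaum algebra of $\Lambda$. For $j>n$, let $L_j$ be the interval $[\delta_j,G_j]$. By the shifts of A2, the maps $H_j,V_j:L_{j-1}\to L_j$ are homomorphisms of bounded distributive lattices for $j>n+1$. So each $O_j^z:L_{j-|z|}\to L_j$ is one too. By the shifts of A3, we have $O_j^zO_{j-|z|}^{z'}=O_j^{z+z'}$.

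For Item 1, let $P$ have size $m$, let $Q$ have size $m'$ and occur in $P$ at $z$, and put $j:=n+m+1$. As $|z|+m'\le m$, a shift of $\mathrm{ex}(Q)$ gives $\pi_{j-|z|}(Q)=\delta_{j-|z|}$. Therefore
$$\pi_j(P)\ \le\bigwedge_{z'\in\Delta_{m'}}O_j^{z+z'}C_{j-|z+z'|}^{Q(z')}\ =\ O_j^z\,\pi_{j-|z|}(Q)\ =\ O_j^z\,\delta_{j-|z|}\ =\ \delta_j.$$

For Item 2, again put $j:=n+m+1$. For each $z\in\Delta_m$, a shift of A4 gives
$$G_j=O_j^zG_{j-|z|}=\bigvee_{t\in\Sigma}O_j^zC_{j-|z|}^t.$$
Taking the meet over $z$ and distributing, we find that $G_j$ is the join of the $\pi_j(Q)$ for $Q$ of size $m$. Each of these equals $\delta_j$. ∎

Combining these lemmas gives the following.

**Theorem 7.** *For every logic $\Lambda\supseteq\Gamma_\Sigma$, the following are equivalent:*

1. *$S(\Lambda)=\emptyset$;*
2. *$\Lambda$ is locally tabular;*
3. *$\Lambda$ has finitely many $\{\neg,\Box,\Diamond\}$-modalities;*
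4. *$\Lambda\vdash U_k\leftrightarrow U_\ell$ for some $k<\ell$.*

*Proof.* Assume Item 1. By Lemma 2, there is $m$ such that an excluded pattern occurs in every pattern of size $m$. Lemma 6 gives $\Lambda\vdash G_{n+m+1}\to\delta_{n+m+1}$, and Lemma 5 gives Item 2.

Item 2 implies Item 3, as modalities yield formulas in one variable. Item 3 implies Item 4, as each $U_j$ is a modality applied to $p$.

Assume Item 4. By (1), $\Lambda\vdash U_{k+1}\to\delta_{k+1}$. Shifting, $\Lambda\vdash U_j\to\delta_j$ for all $j>k$. So $\Lambda\vdash G_j\to\delta_j$ for all large $j$. Since $\pi_j(Q)$ implies $G_j$, every sufficiently large pattern is excluded. Hence $S(\Lambda)=\emptyset$. ∎

## 4 From patterns to frames

We now show that adding $\mathrm{ex}(\mathcal F)$ removes only the intended configurations. To each pattern we attach two frames, which will be used in Sections 5 and 6 respectively. The worlds $b_i,c_i$ form a finite version of Pacheco's ladder. The second frame uses $\preceq$-clusters to restrict the diamond, as his model for $\mathsf{CS4}$ does.

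**Definition 4.** Let $P$ be a pattern of size $r$. The frames $F(P)$ and $F'(P)$ have as domain $W$ the disjoint union of the *levels*
$$W_i:=B_i\cup\{c_i\}\cup\{a_i^1,\dots,a_i^n\}\cup Z_i\qquad(0\le i\le r).$$
Here $Z_i:=\{z\in\omega^2\mid|z|=r-i\}$, while $B_i:=\{b_i\}$ in $F(P)$ and $B_i:=\{b_i,b_i'\}$ in $F'(P)$. Worlds in some $B_i$ are called *maximal*, and the others *minimal*. We write $W_{\le i}$ and $W_{<i}$ for the corresponding unions of levels, with $W_{\le i}=W$ for $i\ge r$.

Set $w\preceq v$ iff $w=v$, or $w\in W_i$ and $v\in B_i$ for some $i$. The relation $\sqsubseteq$ is the reflexive and transitive closure of the following arrows:

- from $b_i$ to every world of $W_{<i}$;
- from $b_i'$ to $c_{i-1}$, if $i\ge1$;
- from $a_i^t$ to $c_i$, and also to $c_{i-t}$ if $t\le i$;
- from $z\in Z_i$ to $a_i^{P(z)}$ and to every $c_k$ with $k\le i$;
- from $(x,y)\in Z_i$ to $a_i^e$ if $x$ is even, and to $a_i^o$ if $x$ is odd;
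- from $(x,y)\in Z_i$ to $(x+1,y)$ and $(x,y+1)$, if $i\ge1$.

**Lemma 8.** *$F(P)$ and $F'(P)$ are frames.*

*Proof.* Both relations are preorders. Suppose $w\sqsubseteq v\preceq v'$ with $w\in W_i$. No arrow raises the level, so $v\in W_{\le i}$. If $v\in W_{<i}$, then $w\preceq b_i\sqsubseteq v'$. If $v'=v$, then $w\preceq w\sqsubseteq v'$. In the remaining case $v'\in B_i$, and $w\preceq v'\sqsubseteq v'$. ∎

The following facts hold in both frames by inspection.

- A world of $W_i$ satisfies $\neg\psi$ iff $b_i\not\models\psi$.
- No minimal world accesses a maximal world, and $c_i$ accesses only itself.
- The worlds of $B_i$ reach exactly $W_{<i}\cup B_i$.
- A minimal world of $W_i$ reaches all of $W_{<i}\cup B_i\cup\{c_i\}$, and nothing outside $W_{\le i}$.

**Lemma 9.** *Under any valuation on $F(P)$ or $F'(P)$, either all $\|U_j\|$ and $\|\delta_j\|$ are empty, or there is $k\le r$ such that*
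$$\|U_j\|=W_{\le k+j}\quad(j\ge0),\qquad\quad\|\delta_j\|=\begin{cases}W_{<k+j}\cup B_{k+j}&\text{if }k+j\le r,\\ W&\text{otherwise}\end{cases}\quad(j\ge1).$$
*If $\|p\|=W_0$, then the second alternative holds with $k=0$.*

*Proof.* A world of $W_i$ satisfies $U_0$ iff $b_i\models\Box p$, that is, iff $p$ holds throughout $W_{<i}\cup B_i$. So $\|U_0\|$ is empty or of the form $W_{\le k}$, and it is $W_0$ if $\|p\|=W_0$.

If $\|U_j\|$ is $\emptyset$ or $W$, then $\|\delta_{j+1}\|=\|U_{j+1}\|=\|U_j\|$. Suppose $\|U_j\|=W_{\le i}$ with $i<r$. Then $\Diamond U_j$ holds on $W_{\le i}$. It also holds on $B_{i+1}$, whose worlds access $c_i$. It fails at $c_{i+1}$. The worlds of $W_{\le i}\cup B_{i+1}$ reach only worlds of this set, and all other worlds reach $c_{i+1}$. Hence $\|\delta_{j+1}\|=W_{\le i}\cup B_{i+1}$, and so $\|U_{j+1}\|=W_{\le i+1}$. ∎

Given a valuation, call an index $j\ge1$ *active at level $i$* if the second alternative holds and $i=k+j\le r$. Then $i\ge j$, and $j-1$ is active at level $i-1$ provided $j\geq 2$.

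If $j$ is not active, then $\|\delta_j\|=\|U_j\|$. In that case $G_j$, $C_j^t$, $H_j\psi$, $V_j\psi$, and $\pi_j(Q)$, whenever defined, all have the truth set $\|\delta_j\|$.

**Lemma 10.** *Fix a valuation on $F(P)$ or $F'(P)$, and let $j>n$ be active at level $i$. Then:*

1. *$\|G_j\|=\|\delta_j\|\cup Z_i$.*
2. *$\|C_j^t\|=\|\delta_j\|\cup\{z\in Z_i\mid\text{there is an arrow from }z\text{ to }a_i^t\}$.*
3. *If $j>n+1$, then*
$$\|H_j\psi\|=\|\delta_j\|\cup\{(x,y)\in Z_i\mid(x+1,y)\models\psi\},$$
$$\|V_j\psi\|=\|\delta_j\|\cup\{(x,y)\in Z_i\mid(x,y+1)\models\psi\}.$$
4. *If $Q$ has size $m$ and $j>n+m$, then $\|\pi_j(Q)\|=\|\delta_j\|\cup\{z\in Z_i\mid Q\text{ occurs in }P\text{ at }z\}$.*

*Proof.* By Lemma 9, $\|U_j\land\neg U_{j-1}\|=W_i$ and $\|\delta_j\land\neg U_{j-1}\|=B_i$. So $\Diamond_j\psi$ always holds on $B_i$, and it holds at a minimal $w\in W_i$ iff $w$ accesses a world satisfying $\psi$.

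For $1\le u\le n+1$, we have $\|U_{j-u}\|=W_{\le i-u}$ with $i-u\ge0$. Thus $\Diamond_jU_{j-u}$:

- fails at $c_i$;
- holds at $a_i^t$ iff $u\le t$;
- holds throughout $Z_i$.

Taking $u=n+1$ gives Item 1.

A minimal world of $W_i$ satisfies $\mu_j^t$ iff it satisfies $\Diamond_jU_{j-t}$ and does not satisfy $\Diamond_jU_{j-t-1}$. So $\|\mu_j^t\|=B_i\cup\{a_i^t\}$. A world of $Z_i$ can access $a_i^t$ only by a direct arrow, which gives Item 2.

For Item 3, apply Item 2 to $j-1$. The minimal worlds satisfying $C_{j-1}^t\land\neg U_{j-2}$ are the worlds of $Z_{i-1}$ with an arrow to $a_{i-1}^t$. The world $(x,y)\in Z_i$ accesses exactly two worlds of $Z_{i-1}$, namely $(x+1,y)$ and $(x,y+1)$. Hence $E_j^e\psi$ holds at $(x,y)$ iff $\psi$ holds at the one with even first coordinate, and similarly for $E_j^o\psi$. Item 3 follows.

By Item 3, a world $z\in Z_i$ satisfies $O_j^{z'}\psi$ iff $z+z'\models\psi$. By Item 2, for $t\in\Sigma$, the world $z+z'$ satisfies $C_{j-|z'|}^t$ iff $P(z+z')=t$. This gives Item 4. ∎

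**Lemma 11.** *Both $F(P)$ and $F'(P)$ validate $\Gamma_\Sigma$. They also validate $\mathrm{ex}(Q)$ whenever $Q$ does not occur in $P$.*

*Proof.* Fix a valuation. Axiom A1 holds by Lemma 9.

Consider one of A2–A4, or $\mathrm{ex}(Q)$ for a pattern $Q$ not occurring in $P$. Let $j$ be its largest index. If $j$ is not active, both sides have the truth set $\|\delta_j\|$. If $j$ is active at level $i$, the formula holds by Lemma 10. For instance, both sides of A3 define $\|\delta_j\|\cup\{(x,y)\in Z_i\mid(x+1,y+1)\models q\}$.

For A5, suppose $w\models\neg\Box\neg U_0$ and $w\not\models U_{n+1}$. Then $\|U_0\|\ne\emptyset$, so $n+1$ is active at some level $i$ below the level of $w$. Hence $w$ reaches the nonempty set $Z_i$, where $G_{n+1}\to\delta_{n+1}$ fails. So $w\not\models\Box(G_{n+1}\to\delta_{n+1})$.

For the remaining axioms, assign heights: $4i$ to the worlds of $B_i$, $4i+1$ to $c_i$, $4i+2$ to each $a_i^t$, and $4i+3$ to the worlds of $Z_i$. A step along $\preceq$ or $\sqsubseteq$ never raises the height. If it preserves the height, then its endpoints are equal or lie in the same $B_i$, and so they satisfy the same formulas.

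Suppose $w\not\models\beta(q,\psi)$. Whichever conjunct fails, there is a path of such steps from $w$ to a world refuting $\psi$, along which the truth value of $q$ changes. So $\psi$ fails at a world of smaller height than $w$. Iterating four times, we obtain:
$$\text{if }\psi\text{ holds throughout }W_{<i},\text{ then }\beta_4(\psi)\text{ holds throughout }W_i.\tag{2}$$

If a world of $W_i$ satisfies $U_0$, then $p$ holds throughout $W_{<i}$. If it satisfies $U_1$, then $U_0$ holds throughout $W_{<i}$. So (2) gives A6.

By (2), $\beta_4(\bot)$ holds on $W_0$, and therefore $b_0\models\neg\neg\Box\beta_4(\bot)$. Every world reaches $b_0$, which gives A7. ∎

**Theorem 12.** *Let $\Theta$ be a logic which is valid on all the frames $F(P)$, or on all the frames $F'(P)$. Then $S(\Theta+\mathrm{ex}(\mathcal F))=Y(\mathcal F)$ for every set $\mathcal F$ of patterns.*

*Proof.* The inclusion from left to right holds by definition. Let $g\in Y(\mathcal F)$, and let $Q$ be a pattern of size $m$ occurring in $g$ at $z$. We must show that $Q$ is not excluded.

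Put $r:=n+m+1$, and define $P(z'):=g(z+z')$ for $z'\in\Delta_r$. Then $P$ avoids $\mathcal F$, so by Lemma 11 the appropriate frame for $P$ validates $\Theta+\mathrm{ex}(\mathcal F)$. Let $\|p\|=W_0$. Then $r$ is active at level $r$. By Lemma 10, the world $(0,0)$ satisfies $\pi_r(Q)$ but not $\delta_r$. So the frame refutes $\mathrm{ex}(Q)$. ∎

## 5 The case for $\{\neg,\Box,\Diamond\}$-modalities

In this section, $X:=\{\neg,\Box,\Diamond\}$ and $\Theta_\Sigma:=\mathsf{GS4}_3+\Gamma_\Sigma$.

**Lemma 13.** *Let $\mathcal F$ be a set of patterns over $\Sigma$.*

1. *A logic $\Lambda\supseteq\Theta_\Sigma$ has finitely many $X$-modalities iff $S(\Lambda)=\emptyset$.*
2. *$S(\Theta_\Sigma+\mathrm{ex}(\mathcal F))=Y(\mathcal F)$.*
3. *If a pattern of size $r$ avoids $\mathcal F$, then $\Theta_\Sigma+\mathrm{ex}(\mathcal F)$ has more than $r$ $X$-modalities.*

*Proof.* Item 1 is part of Theorem 7.

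In $F(P)$, each world has at most one proper $\preceq$-successor, and that successor has none. So $F(P)$ is locally linear and validates $p\lor(p\to(q\lor\neg q))$. For forward confluence, let $w\sqsubseteq v$ and $w\preceq w'$ with $w\in W_i$. We may assume $w'\neq w$, so $w'=b_i$. If $v\in W_{<i}$, then $b_i\sqsubseteq v$. If $v\in W_i$, then $v\preceq b_i$ and $b_i\sqsubseteq b_i$. Together with Lemma 11, this shows that every $F(P)$ validates $\Theta_\Sigma$. Item 2 now follows from Theorem 12.

If $P$ has size $r$ and avoids $\mathcal F$, then $F(P)$ validates $\Theta_\Sigma+\mathrm{ex}(\mathcal F)$. When $\|p\|=W_0$, the formulas $U_0,\dots,U_r$ have distinct truth sets by Lemma 9. This proves Item 3. ∎

**Theorem 14.** *Let $\Lambda_0\in\{\mathsf{CS4},\mathsf{IS4},\mathsf{GS4},\mathsf{GS4}_3\}$ and $X=\{\neg,\Box,\Diamond\}$.*

1. *The set of $\varphi$ such that $\Lambda_0+\varphi$ has finitely many $X$-modalities is $\Sigma^0_1$-complete.*
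2. *There is no total computable function $f$ such that $\Lambda_0+\varphi$ has at most $f(\varphi)$ $X$-modalities whenever it has finitely many.*
3. *$\Lambda_0$ has exactly $2^{\aleph_0}$ $X$-critical extensions.*

*Proof.* Given $\Sigma$ and a finite set $\mathcal F$, let $\varphi_{\mathcal F}$ be the conjunction of $\mathrm{ex}(\mathcal F)$ and the finitely many axioms of $\Theta_\Sigma$. This formula is computable from $\Sigma$ and $\mathcal F$. Since $\Lambda_0\subseteq\Theta_\Sigma$, we have $\Lambda_0+\varphi_{\mathcal F}=\Theta_\Sigma+\mathrm{ex}(\mathcal F)$. By Lemma 13,
$$\Lambda_0+\varphi_{\mathcal F}\text{ has finitely many }X\text{-modalities}\quad\text{iff}\quad Y(\mathcal F)=\emptyset.\tag{3}$$
Item 1 follows from (3), Theorem 3, and Proposition 1.

Suppose $f$ is a bound as in Item 2. If some pattern of size $f(\varphi_{\mathcal F})$ avoids $\mathcal F$, then by Lemma 13 the logic $\Lambda_0+\varphi_{\mathcal F}$ has more than $f(\varphi_{\mathcal F})$ $X$-modalities. So it has infinitely many, and $Y(\mathcal F)\ne\emptyset$ by (3). If no pattern of that size avoids $\mathcal F$, then $Y(\mathcal F)=\emptyset$. A finite search would therefore decide whether $Y(\mathcal F)$ is empty, contrary to Theorem 3.

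For Item 3, take $\Sigma=\{1,2\}$. For a real $\alpha\in[0,1]$, let $\mathcal F_\alpha$ consist of the patterns $Q$, of any size $m$, for which
$$\big|\,\#\{x\le m\mid Q(x,0)=2\}-\alpha(m+1)\,\big|>1.$$
The configuration $(x,y)\mapsto1+\lfloor(x+1)\alpha\rfloor-\lfloor x\alpha\rfloor$ belongs to $Y(\mathcal F_\alpha)$. In every member of $Y(\mathcal F_\alpha)$, the letter 2 has frequency $\alpha$ along each row. So the subshifts $Y(\mathcal F_\alpha)$ are nonempty and pairwise disjoint.

By Lemma 13 and Proposition 1, $\Theta_\Sigma+\mathrm{ex}(\mathcal F_\alpha)$ has an $X$-critical extension $\Lambda_\alpha^*$. By Lemma 13 again,
$$\emptyset\ne S(\Lambda_\alpha^*)\subseteq Y(\mathcal F_\alpha).$$
Hence the logics $\Lambda_\alpha^*$ are pairwise distinct. There are at most $2^{\aleph_0}$ logics, as the language is countable. ∎

By Item 3, there is no countable family of frames such that an extension of $\Lambda_0$ has infinitely many $X$-modalities iff it is valid on one of them. Indeed, every $X$-critical extension would have to be the logic of one of these frames.

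The logics constructed in the proof all contain $\Gamma_\Sigma$, and so do their extensions. Theorem 7 therefore yields:

**Corollary 15.** *It is undecidable whether $\mathsf{GS4}_3+\varphi$ is locally tabular. Moreover, $\mathsf{GS4}_3$ has $2^{\aleph_0}$ extensions which are not locally tabular but whose proper extensions all are.*

## 6 The case for $\{\neg,\Diamond\}$-modalities

Extensions of $\mathsf{IS4}$ have finitely many $\{\neg,\Diamond\}$-modalities [14], so the frames $F(P)$ cannot be used here. In $F'(P)$, the additional worlds $b_i'$ make $\neg\neg\Diamond$ advance one level at a time. Let
$$\Theta'_\Sigma:=\Gamma_\Sigma+\{\neg\neg\Diamond U_0\leftrightarrow U_1\}.$$

**Lemma 16.** *The three statements of Lemma 13 hold for $X=\{\neg,\Diamond\}$, with $\Theta'_\Sigma$ in place of $\Theta_\Sigma$.*

*Proof.* By shifting the new axiom, $\Theta'_\Sigma\vdash(\neg\neg\Diamond)^jU_0\leftrightarrow U_j$ for all $j$. If $\Lambda\supseteq\Theta'_\Sigma$ has finitely many $\{\neg,\Diamond\}$-modalities, it therefore proves $U_k\leftrightarrow U_\ell$ for some $k<\ell$. Then $S(\Lambda)=\emptyset$ by Theorem 7. The converse also follows from Theorem 7. This proves Item 1.

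We check the new axiom on $F'(P)$. If $\|U_0\|=\emptyset$, both sides fail everywhere. Suppose $\|U_0\|=W_{\le k}$. A world of $W_i$ satisfies $\neg\neg\Diamond U_0$ iff both $b_i$ and $b_i'$ access a world of $W_{\le k}$. As $b_i'$ accesses only itself and, for $i\geq 1$, the world $c_{i-1}$, this happens iff $i\le k+1$. So $\|\neg\neg\Diamond U_0\|=\|U_1\|$. Thus every $F'(P)$ validates $\Theta'_\Sigma$, and Theorem 12 gives Item 2.

Finally, let $P$ have size $r$ and avoid $\mathcal F$. Then $F'(P)$ validates $\Theta'_\Sigma+\mathrm{ex}(\mathcal F)$. When $\|p\|=W_0$, we have $\|p\|=\|U_0\|$, and so $\|(\neg\neg\Diamond)^jp\|=W_{\le j}$. These sets are distinct for $j=0,\dots,r$, which proves Item 3. ∎

**Theorem 17.** *The three conclusions of Theorem 14 hold for $\Lambda_0=\mathsf{CS4}$ and $X=\{\neg,\Diamond\}$.*

*Proof.* The proof of Theorem 14 uses only three facts about $\Theta_\Sigma$: it contains $\Lambda_0$, it has a finite axiomatization computable from $\Sigma$, and it satisfies Lemma 13. The logic $\Theta'_\Sigma$ has the first two properties by definition, and Lemma 16 supplies the third. ∎

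## 7 Conclusion

For each of $\mathsf{CS4}$, $\mathsf{IS4}$, $\mathsf{GS4}$, and $\mathsf{GS4^c}$, and each $X\subseteq\{\neg,\Box,\Diamond\}$, there is a dichotomy. Either every extension has finitely many $X$-modalities, or recognizing the finitely axiomatized extensions which do is as hard as the halting problem. Two restricted versions of the problem are left open by our construction.

The first restricts the axioms. Ours make heavy use of binary connectives. Is finiteness decidable for extensions of $\mathsf{CS4}$ by finitely many reduction principles $\sigma p\to\tau p$, where $\sigma$ and $\tau$ are modalities?

The second restricts the frames. The diagonals $Z_i$ are $\sqsubseteq$-antichains of unbounded size. Is finiteness decidable over the logic of those $\mathsf{GS4}$-frames in which any two $\sqsubseteq$-successors of a world are $\sqsubseteq$-comparable?
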